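# On split zero-convex feasibility problems in Banach spaces: norm convergence and its exact range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nimana and Petrot proved the weak convergence of a subgradient projection method for split feasibility problems in Hilbert spaces, with constraints given by weakly lower semicontinuous zero-convex functions and with bounded zero-subgradients. We determine the Banach spaces in which a deterministic first-order method can solve such problems. For lower semicontinuous functions with locally bounded zero-subgradients, we give a cutting method which keeps one half-space between steps and converges in norm to a solution, whenever one exists, in every reflexive space. If the cuts are weak\* continuous, the same holds in the dual of every Asplund space. The method uses a decomposition of the space which is in general nonconstructive. Both classes of spaces are exact: outside them, no deterministic first-order method always converges to a solution, even weakly or weak\*, respectively.

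*2020 Mathematics Subject Classification.* 47J25, 90C26, 46B10, 46B22.

*Key words and phrases.* Split feasibility problem, zero-convex function, norm convergence, reflexivity, Asplund space.

## 1. Introduction

Given closed convex sets $C$, $Q$ and a bounded linear operator $A$, the split feasibility problem of Censor and Elfving [5] asks for a point

$$(\mathbf{SFP})\qquad x^*\in C\quad\text{with}\quad Ax^*\in Q.$$

The standard method for it is the CQ-algorithm of Byrne [3],
$$x_{k+1}=P_C\big(x_k+\gamma A^*(P_Q-I)Ax_k\big).$$
When $C=\{f\le0\}$ and $Q=\{g\le0\}$, the metric projections are usually replaced by subgradient projections. Censor and Reem [6] showed that subgradient projections make sense for a large class of nonconvex functions, which they named zero-convex.

Nimana and Petrot [20] applied this idea to (**SFP**) in Hilbert spaces. Their main result [20, Theorem 3.9] states that a relaxed subgradient CQ-algorithm converges weakly to a solution of a consistent problem. It requires $f$ and $g$ to be weakly lower semicontinuous, the selected zero-subgradients to be bounded, and the step sizes to stay in suitable intervals.

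Stronger conclusions are available in Hilbert spaces. Cegielski, Reich and Zalas [4] obtained norm and linear convergence of CQ-methods under regularity conditions. The Haugazeau-type scheme of Bauschke and Combettes [2] converges in norm under a demiclosedness condition. Bauschke, Chen and Wang [1] dispensed with demiclosedness by keeping every cut, as in the shrinking projection method [23].

In Banach spaces, Schöpfer, Schuster and Louis [22] treated (**SFP**) under uniform convexity and smoothness assumptions. For related problems, Combettes [7] and Reich and Sabach [21] gave norm convergent methods in reflexive spaces carrying a sufficiently convex auxiliary function. Kimura and Takahashi [13] analyzed shrinking projections in smooth, strictly convex, reflexive spaces with the Kadec–Klee property. All these results are confined to reflexive spaces, and they do not tell whether this is a limitation of the particular algorithms or of the problem.

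This paper answers that question for deterministic methods. Let $X$ be the space of the unknown. The range space of $A$ may be any Banach space.

1. Suppose that $X$ is reflexive, or that $X$ is the dual of an Asplund space and the cuts are weak\* continuous. Then a method which stores one half-space converges *in norm* on every consistent problem with *norm* lower semicontinuous functions and *locally* bounded zero-subgradients (Theorem 3.8). The second case includes $\ell^1$ and the trace class.
2. If $X$ is not reflexive, every deterministic first-order method fails to converge weakly to the solution of some problem with a convex Lipschitz constraint and a unique solution (Theorem 3.9).
3. If $X$ is the dual of a non-Asplund space, every such method fails to converge weak\* to a solution of some consistent problem with a weak\* lower semicontinuous Lipschitz constraint and bounded weak\* continuous zero-subgradients (Theorem 3.10).

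To our knowledge, the nonreflexive case of the first statement, the use of a single stored half-space in arbitrary reflexive spaces, and both converses are new. Our algorithm is different from that of [20], and no convergence rate is claimed. Section 4 treats countably many constraints, further nonreflexive spaces under additional information, and an explicit variant.

**Notations.** Throughout, $X$ and $Y$ are real Banach spaces, and $B_X$ is the closed unit ball of $X$. The cuts are taken from a subspace $Z\subset X^*$. Either $Z=X^*$, or $X=Z^*$ for a Banach space $Z$ canonically embedded in $X^*$. We write $\tau:=\sigma(X,Z)$, which is the weak or the weak\* topology, respectively. For a real function $f$, we put $S^f_{\le,0}:=\{x:f(x)\le0\}$ and $f_+:=\max\{f,0\}$.

## 2. Zero-convex functions and some geometric tools

In this section we state the definition from [6] in Banach spaces and construct the decomposition on which the algorithm is based.

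A functional $c\in X^*$ is a *zero-subgradient* of $f:X\to\mathbb R$ at $x$, written $c\in\partial^0f(x)$, if
$$f(x)+\langle c,y-x\rangle\le0\qquad\text{for all }y\in S^f_{\le,0}.$$
The function is *zero-convex* if $\partial^0f(x)\neq\emptyset$ for every $x$. Ordinary subgradients are zero-subgradients, and $0\in\partial^0f(x)$ when $f(x)\le0$. If $S^f_{\le,0}$ is convex and $\tau$-closed, then $\partial^0f(x)\cap Z\ne\emptyset$ for every $x$. Indeed, when $f(x)>0$, a large multiple of a strictly separating functional will do.

A Banach space is *Asplund* if each of its separable subspaces has a separable dual. Reflexive spaces, $c_0$, and the space of compact operators on $\ell^2$ are examples. A point $u$ of a set $E$ is *strongly exposed* by $z$ if $z$ attains its supremum over $E$ at $u$ and the diameter of $\{x\in E:\langle z,x\rangle>\langle z,u\rangle-\eta\}$ tends to zero as $\eta\downarrow0$. We need the following classical facts.

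**Proposition 2.1.**

(i) (Šmulian; see [17, Section 1.13].) *Every nonreflexive Banach space contains a decreasing sequence of nonempty bounded closed convex sets with empty intersection.*

(ii) ([18]; see also [8, Section I.5].) *A Banach space $Z$ is Asplund if and only if every nonempty bounded subset of $Z^*$ has nonempty relatively weak\* open subsets of arbitrarily small diameter. In this case, every nonempty weak\* compact convex subset of $Z^*$ is the weak\* closed convex hull of its points strongly exposed by elements of $Z$.*

(iii) ([15, 24].) *Every nonempty weakly compact convex subset of a Banach space is the closed convex hull of its strongly exposed points.*

**Definition 2.2.** Let $B_1\subset B_2\subset\cdots$ be nonempty $\tau$-compact convex sets. A *peeling* of $\{B_n\}$ is a sequence $\mathcal C_1\subset\mathcal C_2\subset\cdots$ of families of $\tau$-compact convex sets such that, for each $j$:

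- **(P1)** $\mathcal C_j$ is totally ordered by inclusion and closed under intersections of nonempty subfamilies. It contains $\emptyset$ and every $B_n$, and each of its members lies in some $B_n$.
- **(P2)** Every nonempty subfamily of $\mathcal C_j$ whose members all lie in one $B_n$ has a largest member.
- **(P3)** If $D\in\mathcal C_j$ is nonempty and $\pi_j(D)$ denotes the largest member of $\mathcal C_j$ properly contained in $D$, then $\operatorname{diam}(D\setminus\pi_j(D))\le2^{-j}$.

Transfinite slicing is a known technique in selection theory [10, 12]. Deville and Matheron [9] used it to force convergence in a game in which one player chooses slices to trap the points chosen by the other. The next lemma adapts this technique. In our setting, it is the opponent who supplies the cuts.

**Lemma 2.3.** *Suppose that $Z=X^*$, or that $X=Z^*$ with $Z$ Asplund. Then every increasing sequence $\{B_n\}$ of nonempty $\tau$-compact convex sets has a peeling.*

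*Proof.* Let $F\subsetneq E$ be $\tau$-compact convex sets and let $\varepsilon>0$. By Proposition 2.1(ii) or (iii), some $u\in E\setminus F$ is strongly exposed in $E$ by some $z\in Z$. The set $F$ is norm closed. Hence, for small $\eta>0$, the $\tau$-compact convex set
$$E':=\{x\in E:\langle z,x\rangle\le\langle z,u\rangle-\eta\}$$
satisfies
$$F\subset E'\subsetneq E,\qquad \operatorname{diam}(E\setminus E')\le\varepsilon.\tag{2.1}$$

The family $\mathcal C_0:=\{\emptyset,B_1,B_2,\dots\}$ satisfies (P1) and (P2). Suppose that $\mathcal C_{j-1}$ does. For each nonempty $D\in\mathcal C_{j-1}$, put $F:=\pi_{j-1}(D)$ and $E^D_0:=D$. As long as $E^D_\alpha\ne F$, obtain $E^D_{\alpha+1}$ from $E^D_\alpha$ by (2.1) with $\varepsilon=2^{-j}$, and take intersections at limit ordinals. This transfinite sequence decreases strictly, so it reaches $F$. Let $\mathcal C_j$ consist of $\mathcal C_{j-1}$ and all the sets $E^D_\alpha$.

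Every nonempty $E\in\mathcal C_j$ has the form $E^D_\alpha$ with $\pi_{j-1}(D)\subsetneq E\subset D$ for exactly one $D$. We call $D$ the parent of $E$. It is the smallest member of $\mathcal C_{j-1}$ containing $E$. Sets with different parents are ordered as their parents are, so $\mathcal C_j$ is totally ordered.

For (P2), choose the largest parent occurring in the subfamily and then the smallest ordinal. Property (P3) holds because $\pi_j(E^D_\alpha)=E^D_{\alpha+1}$.

It remains to check closedness under intersections, and it suffices to consider subfamilies of nonempty sets. If there is a smallest parent $D$, the intersection is $E^D_\beta$, where $\beta$ is the supremum of the ordinals occurring with $D$. Otherwise, each member of the subfamily contains the parent of another member. The intersection then equals the intersection of the parents, which belongs to $\mathcal C_{j-1}$. □

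**Lemma 2.4.** *Fix a peeling of $\{B_n\}$, and let $K$ be a $\tau$-closed set which meets some $B_n$.*

(i) *For each $j$, there is a smallest member $D_j(K)$ of $\mathcal C_j$ which meets $K$.*

(ii) *If $K'\supset K$ is $\tau$-closed, then $D_j(K')\subset D_j(K)$. If $i\le j$, then $D_i(K)$ is the smallest member of $\mathcal C_i$ containing $D_j(K)$.*

(iii) *Suppose that $K=\bigcap_{i=1}^m\{\ell_i\le0\}$ with $\tau$-continuous affine functions $\ell_i$. Then, for each $j$, some convex combination $h$ of the $\ell_i$ satisfies $D_j(\{h\le0\})=D_j(K)$.*

*Proof.* (i) The intersection of all members which meet $K$ belongs to $\mathcal C_j$ by (P1). It meets $K$ by compactness, since these members are nested.

(ii) The first claim is clear. For the second, a member of $\mathcal C_i\subset\mathcal C_j$ meets $K$ if and only if it contains $D_j(K)$.

(iii) The set $F:=\pi_j(D_j(K))$ misses $K$. If $F=\emptyset$, take any convex combination. Otherwise, the image of $F$ under $(\ell_1,\dots,\ell_m)$ is a compact convex subset of $\mathbb R^m$ disjoint from $(-\infty,0]^m$. Strict separation gives a convex combination $h$ with $h>0$ on $F$. In both cases $\{h\le0\}$ contains $K$, so it meets $D_j(K)$. It misses $F$, and hence every member of $\mathcal C_j$ properly contained in $D_j(K)$. □

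## 3. Problem formulation and convergence results

We first state the problem and the algorithm. We then prove convergence and show that the classes of spaces cannot be enlarged.

**Problem 3.1.** Let $f:X\to\mathbb R$ and $g:Y\to\mathbb R$ be zero-convex, and let $A:X\to Y$ be bounded and linear. The *split zero-convex feasibility problem* (**SZFP**) asks for a point of
$$\Omega:=S^f_{\le,0}\cap A^{-1}(S^g_{\le,0}).$$

**Algorithm 3.2. Initialization:** Fix $\{B_n\}$ and a peeling of it. Put $h_1:\equiv0$ and choose $x_1\in D_1(X)$.

**Iterative step:** Given $x_k$ and the affine function $h_k$, select
$$c_k\in\partial^0f(x_k),\qquad d_k\in\partial^0g(Ax_k),\qquad\text{with } c_k,\ A^*d_k\in Z.\tag{3.1}$$
Take $c_k:=0$ if $f(x_k)\le0$, and $d_k:=0$ if $g(Ax_k)\le0$. Define
$$a_k(x):=f_+(x_k)+\langle c_k,x-x_k\rangle,\qquad b_k(x):=g_+(Ax_k)+\langle A^*d_k,x-x_k\rangle,$$
$$K_k:=\{x\in X:\ h_k(x)\le0,\ a_k(x)\le0,\ b_k(x)\le0\}.$$
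If $K_k$ meets no $B_n$, stop. Otherwise choose
$$x_{k+1}\in K_k\cap D_{k+1}(K_k)$$
and, by Lemma 2.4(iii), a convex combination $h_{k+1}$ of $h_k,a_k,b_k$ such that
$$D_{k+1}(\{h_{k+1}\le0\})=D_{k+1}(K_k).\tag{3.2}$$

**Remark 3.3.** (i) The requirement $c_k,A^*d_k\in Z$ is void when $Z=X^*$, and in particular when $X$ is reflexive.

(ii) Only $x_k$ and $h_k$ pass from one step to the next. Replacing several cuts by one convex combination is the aggregation idea of Kiwiel [14] and of Haugazeau-type methods [2, 7].

(iii) The peeling does not depend on $f$, $g$ or $A$. It is obtained by transfinite recursion, so we do not claim that the steps are computable in a general space. An explicit variant is given in Section 4.3.

We write $H_k:=\{h_k\le0\}$. The key lemma uses no property of $a_k$ and $b_k$ except that they are affine and $\tau$-continuous.

**Lemma 3.4.** *Suppose that Algorithm 3.2 does not stop and that, for some $n$, infinitely many $H_k$ meet $B_n$. Then $\{x_k\}_{k=1}^\infty$ converges in norm.*

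*Proof.* We have $K_k\subset H_k$ and $K_k\subset H_{k+1}$. Together with (3.2) and the initialization, the second inclusion gives
$$x_k\in H_k\cap D_k(H_k)\qquad\text{for all }k\ge1.$$
Fix $j$. By (3.2) and Lemma 2.4(ii),
$$D_j(H_{k+1})=D_j(K_k)\supset D_j(H_k)\qquad\text{for all }k\ge j.$$
Infinitely many terms of this increasing sequence of sets lie in $B_n$, so all of them do. By (P2), there are $k_0\ge j$ and $D\in\mathcal C_j$ such that $D_j(H_k)=D$ for all $k\ge k_0$.

For these $k$, we have $x_k\in D_k(H_k)\subset D$. Moreover $x_k\notin\pi_j(D)$, because $H_k$ misses $\pi_j(D)$. Property (P3) yields
$$\|x_k-x_l\|\le2^{-j}\qquad\text{for all }k,l\ge k_0.$$
Since $j$ was arbitrary, the sequence is Cauchy. □

To identify the limit we use two assumptions.

**Assumption 3.5.** The functions $f$ and $g$ are lower semicontinuous in the norm topologies.

**Assumption 3.6.** If $\{x_k\}$ converges in norm, then each of $\{c_k\}$ and $\{A^*d_k\}$ has a bounded subsequence.

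**Remark 3.7.** These requirements are weaker than Assumptions 3.6 and 3.7 of [20], respectively. The second holds whenever the zero-subgradients are selected in a locally bounded way.

Such a selection in $Z$ exists for every convex $\tau$-lower semicontinuous $f:X\to\mathbb R$. Indeed, if $f(x)>0$, take a $\tau$-continuous affine minorant whose value at $x$ is at least $f(x)/2$. Its linear part $z$ satisfies $2z\in\partial^0f(x)$. The function $f$ is norm continuous, so for every $\bar x$ there are $r,M>0$ with $f\le M$ on $\bar x+2rB_X$. Then $\|z\|\le M/r$ whenever $\|x-\bar x\|\le r$.

We can now prove the main convergence theorem.

**Theorem 3.8.** *Let $X=Z^*$ with $Z$ Asplund; in particular, $X$ may be any reflexive space, with $Z=X^*$. Run Algorithm 3.2 with $B_n:=nB_X$ and with zero-subgradients as in (3.1). Suppose that Assumptions 3.5 and 3.6 hold.*

(i) *If $\Omega\ne\emptyset$, the algorithm does not stop, and $\{x_k\}$ converges in norm to a point of $\Omega$.*

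(ii) *If $\Omega=\emptyset$, either the algorithm stops or $\|x_k\|\to\infty$.*

*Proof.* We first show that a norm limit $\bar x$ of $\{x_k\}$ must lie in $\Omega$. Since $x_{k+1}\in K_k$,
$$f_+(x_k)\le\|c_k\|\,\|x_{k+1}-x_k\|,\qquad g_+(Ax_k)\le\|A^*d_k\|\,\|x_{k+1}-x_k\|.\tag{3.3}$$
By Assumption 3.6, both left-hand sides have lower limit zero. Assumption 3.5 then gives $f(\bar x)\le0$ and $g(A\bar x)\le0$.

(i) By the definition of a zero-subgradient, $a_k\le0$ and $b_k\le0$ on $\Omega$. By induction, $\Omega\subset K_k\subset H_k$ for all $k$. Since $\Omega$ meets some $B_n$, the algorithm does not stop, and Lemma 3.4 applies.

(ii) Suppose that the algorithm does not stop and $\|x_k\|\not\to\infty$. Then some $B_n$ contains $x_k\in H_k$ for infinitely many $k$. By Lemma 3.4 the sequence converges, and its limit lies in $\Omega$, a contradiction. □

We turn to the converse statements. A *deterministic first-order method* on $X$ is a rule which, at step $k$, chooses $x_k\in X$, receives $f(x_k)$, $g(Ax_k)$ and zero-subgradients $c_k$, $d_k$ at these points, and announces an estimate $o_k\in X$. The points $x_k$ and $o_k$ may be arbitrary functions of $A$ and of the answers received so far. No restriction is placed on memory, continuity or computability. Algorithm 3.2, with its choices fixed in advance and $o_k=x_k$, is such a method.

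In both counterexamples $g\equiv0$, so complete knowledge of $g$ and $A$ does not help. The function $f$ is built while the method runs, in the manner of the resisting oracles of Nemirovsky and Yudin [19]. The first proof also uses the device of waiting for the method to commit itself, which is familiar from inductive inference [11].

**Theorem 3.9.** *Let $X$ be nonreflexive and let $t\in X^*\setminus\{0\}$. For every deterministic first-order method on $X$, there are a convex $1$-Lipschitz function $f:X\to[0,\infty)$ with exactly one zero $p$, and ordinary subgradients $c_k\in\partial f(x_k)$, such that the run with $g\equiv0$ satisfies*
$$\limsup_{k\to\infty}|t(o_k)-t(p)|\ge\tfrac12.$$
*In particular, $\{o_k\}$ does not converge weakly to the solution.*

*Proof.* Choose $s\in X^*$ linearly independent of $t$, and $e,e'\in X$ with
$$t(e)=s(e')=1,\qquad t(e')=s(e)=0.$$
The subspace $X_0:=\ker t\cap\ker s$ has finite codimension, so it is not reflexive. By Proposition 2.1(i), it contains nonempty bounded closed convex sets $Q_1\supset Q_2\supset\cdots$ with empty intersection. Consequently,
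$$\text{no sequence }w_i\in Q_{k_i}\text{ with }k_i\to\infty\text{ converges in norm.}\tag{3.4}$$

*Step 1. The sets.* We group the steps of the method into phases. Phase 1 begins at step $n_1=1$. A new phase begins at step $k+1$ exactly when $t(o_k)>1/2$. When phase $j$ begins, at step $n_j$, choose $p_j\in Q_{n_j}$ and put $v_j:=\sum_{i=1}^j2^{-i}p_i$. For $k$ in phase $j$, define
$$L_k:=v_j+2^{-j}Q_k,\qquad M_k:=\operatorname{conv}(\{p_j\}\cup Q_k).$$
Both sequences decrease within a phase. They also decrease at $k=n_{j+1}$, because $p_{j+1}\in Q_k$ and $\frac12p_{j+1}+\frac12Q_k\subset Q_{k-1}$.

Let $I_0:=[0,1]$. Once $x_k$ is known, choose a nondegenerate compact interval $I_k\subset I_{k-1}$ of length at most $2^{-k}$ with $s(x_k)\notin I_k$. Put
$$C_k:=\operatorname{conv}\big(L_k\cup(e+M_k)\big)+I_ke'.$$
The sets $C_k$ are nonempty, bounded, convex and decreasing. Since $s(C_k)=I_k$, we have $\operatorname{dist}(x_k,C_k)>0$.

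*Step 2. The function and the answers.* Starting from $f_0:=0$, define
$$f_k:=\max\{f_{k-1},\ \varepsilon_k\operatorname{dist}(\cdot,C_k)\},\qquad \rho_k:=\tfrac12f_k(x_k)>0,\qquad V_k:=x_k+\rho_kB_X.$$
Here $\varepsilon_k\in(0,1]$ is chosen so small that
$$\varepsilon_k\operatorname{dist}(\cdot,C_k)\le\rho_i\quad\text{on }V_i\qquad\text{for all }i<k.$$
At step $k$ we answer with $f_k(x_k)$ and some $c_k\in\partial f_k(x_k)$. This determines $o_k$ and $x_{k+1}$, so the recursion is well defined.

Each $f_i$ is convex and $1$-Lipschitz, so $f_i\ge\rho_i$ on $V_i$. Hence $f_k=f_i$ on $V_i$ for all $k\ge i$. It follows that $f:=\sup_kf_k$ is finite, nonnegative, convex and $1$-Lipschitz, and that $f=f_k$ on the neighborhood $V_k$ of $x_k$. All answers are therefore correct for $f$. The zero set of $f$ is $\bigcap_k\overline{C_k}$.

*Step 3. The zeros.* Let $\sigma$ be the common point of the intervals $I_k$. Any zero $x$ of $f$ is the norm limit of points
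$$(1-\lambda_k)l_k+\lambda_k(e+m_k)+\sigma_ke',\qquad l_k\in L_k,\quad m_k\in M_k,\quad\lambda_k\in[0,1],\quad\sigma_k\in I_k.$$
Applying $t$ gives $\lambda_k\to\lambda:=t(x)\in[0,1]$. By boundedness,
$$(1-\lambda)l_k+\lambda m_k\to x-\lambda e-\sigma e'.\tag{3.5}$$

Suppose first that there is a last phase $j$. For $k\ge n_j$, write
$$l_k=v_j+2^{-j}q_k,\qquad m_k=(1-\mu_k)p_j+\mu_kq_k',\qquad q_k,q_k'\in Q_k,\quad\mu_k\in[0,1].$$
Pass to a subsequence along which $\mu_k\to\mu$. By (3.5), the vectors $(1-\lambda)2^{-j}q_k+\lambda\mu q_k'$ converge along it. They belong to $\gamma Q_k$, where $\gamma:=(1-\lambda)2^{-j}+\lambda\mu$. So (3.4) forces $\gamma=0$, that is, $\lambda=1$ and $\mu=0$. Thus $x$ equals
$$p:=p_j+e+\sigma e'.$$
This point lies in every $C_k$, so it is the unique zero of $f$. We have $t(p)=1$, while $t(o_k)\le1/2$ for all $k\ge n_j$.

Suppose now that there are infinitely many phases. Every sequence $l_k\in L_k$ then converges to $v:=\sum_{i=1}^\infty2^{-i}p_i\in X_0$. Moreover, $m_k\in Q_{n_j}$ when $k$ is in phase $j$. If $\lambda>0$, then $\{m_k\}$ converges by (3.5), contrary to (3.4). Thus $\lambda=0$, and $x$ equals
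$$p:=v+\sigma e'.$$
For each $k$, this point is a limit of points of $L_i+\sigma e'\subset C_k$, $i\ge k$. So it is the unique zero of $f$. We have $t(p)=0$, while $t(o_k)>1/2$ for infinitely many $k$. □

The function in Theorem 3.9 is weakly lower semicontinuous, and $\|c_k\|\le1$. It thus satisfies both analytic assumptions of [20]. The theorem also shows that in a nonreflexive dual space, the requirement of weak\* continuous cuts cannot be deleted from Theorem 3.8. With that requirement in force, the Asplund property is still necessary.

**Theorem 3.10.** *Let $X=Z^*$, where $Z$ is not Asplund. For every deterministic first-order method on $X$, there are a weak\* lower semicontinuous, $1$-Lipschitz, zero-convex function $f$, for which $S^f_{\le,0}$ is a ball of radius one, and zero-subgradients $c_k\in\partial^0f(x_k)\cap Z$ of norm one, such that in the run with $g\equiv0$ the sequence $\{o_k\}$ does not converge weak\* to a solution.*

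*Proof.* By Proposition 2.1(ii) and scaling, there is a nonempty bounded set $U_0\subset X$ all of whose nonempty relatively weak\* open subsets have diameter greater than $8$.

Suppose that $U_{k-1}$ is such a subset and that the method chooses $x_k$. There is $u\in U_{k-1}$ with $\|x_k-u\|>4$. Hence there is a unit vector $c_k\in Z$ with $\langle c_k,x_k-u\rangle>4$. We answer with the value $1$ and the functional $c_k$, and put
$$U_k:=\{v\in U_{k-1}:\langle c_k,x_k-v\rangle>4\}.$$
This is again a nonempty relatively weak\* open subset of $U_0$.

The weak\* closures of the $U_k$ are compact and decreasing, so they have a common point $p$. It satisfies $\langle c_k,x_k-p\rangle\ge4$ for all $k$. Fix a unit vector $e\in X$ and define
$$q_\pm:=p\pm2e,\qquad f_\pm(x):=\min\{1,\ \|x-q_\pm\|-1\}.$$
These functions are $1$-Lipschitz and weak\* lower semicontinuous. Their zero sublevel sets are the disjoint balls $q_\pm+B_X$, so they are zero-convex.

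Since $\|x_k-q_\pm\|\ge2$, we have $f_\pm(x_k)=1$. For $y\in q_\pm+B_X$,
$$f_\pm(x_k)+\langle c_k,y-x_k\rangle\le1+\|y-p\|-4\le0.$$
The same answers are thus correct for both functions. The resulting sequence $\{o_k\}$ cannot have a weak\* limit in both balls, so one of $f_+$, $f_-$ has the required property. □

Say that a method *solves* a class of problems in a given topology if its estimates converge in that topology to a solution, for every consistent problem of the class and every admissible sequence of answers.

**Corollary 3.11.** *For a Banach space $X$, the following are equivalent.*

(a) *$X$ is reflexive.*

(b) *Some deterministic first-order method solves Problem 3.1 in norm under Assumptions 3.5 and 3.6.*

(c) *Some deterministic first-order method solves Problem 3.1 weakly when $g\equiv0$, $f$ is weakly lower semicontinuous, and $\{c_k\}$ is bounded.*

*If $X=Z^*$ and only answers satisfying (3.1) are admitted, the same equivalence holds with (a) replaced by "$Z$ is Asplund" and with the weak\* topology in (c).*

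*Proof.* Theorem 3.8 gives (a)⇒(b), and (b)⇒(c) is immediate. The implication (c)⇒(a) is Theorem 3.9 in the first setting and Theorem 3.10 in the second. □

**Remark 3.12.** If $\dim X\ge2$, neither Assumption 3.5 nor Assumption 3.6 can be deleted from (b). Fix $s\in Z\setminus\{0\}$ and choose nested intervals $I_k\not\ni s(x_k)$ as in the proof of Theorem 3.9. Put $\delta_k:=\operatorname{dist}(s(x_k),I_k)$. Answer with the value $1$ and $c_k=\pm s/\delta_k$, where the sign is chosen so that $\langle c_k,q-x_k\rangle\le-1$ whenever $s(q)\in I_k$. A repeated point receives its earlier answer.

For every $q$ with $s(q)\in\bigcap_kI_k$, these answers are correct for the lower semicontinuous function equal to $0$ at $q$ and to $1$ elsewhere. There is more than one such $q$, so the method fails for one of them. If instead each new answer is multiplied by $\delta_k$, the zero-subgradients are bounded. The same argument then applies to the zero-convex function which takes the announced values at the points $x_k$, equals $0$ at $q$, and equals $1$ elsewhere.

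## 4. Some related results

In this section we draw two further consequences of Lemma 3.4 and then describe an explicit method.

### 4.1. Countably many zero-convex constraints

Let $f_1,f_2,\dots$ be lower semicontinuous zero-convex functions on $X$. Constraints $g_i(A_ix)\le0$ are included, because $A_i^*d\in\partial^0(g_i\circ A_i)(x)$ whenever $d\in\partial^0g_i(A_ix)$.

**Corollary 4.1.** *Let $X=Z^*$ with $Z$ Asplund, and let $\bigcap_iS^{f_i}_{\le,0}\ne\emptyset$. Suppose that the zero-subgradients of each $f_i$ are selected in $Z$ in a locally bounded way. Let $\{i(k)\}$ take every index infinitely often. Then Algorithm 3.2, with $B_n=nB_X$, $g\equiv0$, and $f_{i(k)}$ in place of $f$ at step $k$, converges in norm to a point of $\bigcap_iS^{f_i}_{\le,0}$.*

*Proof.* Every $K_k$ contains the solution set, so $x_k\to\bar x$ by Lemma 3.4. For fixed $i$, inequality (3.3) along the steps with $i(k)=i$ gives $f_i(\bar x)\le0$. □

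### 4.2. Other nonreflexive spaces

Theorem 3.9 applies to $c_0$, $C[0,1]$ and $L^1[0,1]$. In these spaces, additional information about the solutions restores convergence. Recall that $X$ is *weakly compactly generated* if some weakly compact convex symmetric set $W$ has dense linear span. Every separable Banach space has this property.

**Theorem 4.2.** *Let $X$ be any Banach space, let $Z=X^*$, and let Assumptions 3.5 and 3.6 hold. Algorithm 3.2 converges in norm to a point of $\Omega$ in each of the following cases.*

(i) *The sets $B_n$ are increasing, weakly compact and convex, and $\Omega$ meets one of them.*

(ii) *$X$ is weakly compactly generated by $W$, $B_n=nW$, and $\Omega$ has nonempty interior.*

*Proof.* A peeling exists by Lemma 2.3. The proof of Theorem 3.8(i) uses only this and the fact that $\Omega$ meets some $B_n$, so (i) follows. In case (ii), $\bigcup_nnW$ is dense and therefore meets $\Omega$. □

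Case (i) covers problems in $L^1$ for which an integrable pointwise bound on the absolute value of some solution is known, since order intervals in $L^1$ are weakly compact. In case (ii), no interior point has to be known. An interior point does not suffice in every Banach space, as Theorem 3.10 shows for $\ell^\infty=(\ell^1)^*$.

### 4.3. An explicit variant

If all cuts are kept, the peeling can often be replaced by a convex function. Let $X=Z^*$ with $Z$ separable or reflexive. Let $\varphi:X\to\mathbb R$ be strictly convex, coercive and weak\* lower semicontinuous, and suppose that
$$u_k\to u\ \text{weak}^*\quad\text{and}\quad\varphi(u_k)\to\varphi(u)\qquad\Longrightarrow\qquad\|u_k-u\|\to0.\tag{4.1}$$
With $a_k$ and $b_k$ as in Algorithm 3.2, put
$$x_1:=\operatorname{argmin}\varphi,\qquad x_{k+1}:=\operatorname{argmin}\{\varphi(x):a_i(x)\le0,\ b_i(x)\le0\text{ for }i\le k\}.\tag{4.2}$$
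The next proof is the shrinking projection argument of [1, 13, 23], carried out in the weak\* topology. We claim no novelty for it in reflexive spaces, where $\varphi$ may be the square of an equivalent locally uniformly convex norm [24].

**Proposition 4.3.** *In this setting, suppose that $\Omega\ne\emptyset$ and that (3.1) and Assumptions 3.5 and 3.6 hold. Then the sequence (4.2) converges in norm to the minimizer of $\varphi$ over $\Omega$.*

*Proof.* The function $\varphi$ has a unique minimizer on every nonempty weak\* closed convex set, so (4.2) is well defined. Let $K\supset\Omega$ be the intersection of all the cuts, and let $p$ minimize $\varphi$ on $K$. The values $\varphi(x_k)$ are nondecreasing and at most $\varphi(p)$, so $\{x_k\}$ is bounded.

Every subsequence therefore has a weak\* convergent subsequence. Its limit $u$ lies in $K$ and satisfies $\varphi(u)\le\lim_k\varphi(x_k)\le\varphi(p)$. Hence $u=p$ and $\varphi(x_k)\to\varphi(p)$. By (4.1), $x_k\to p$ in norm. Inequalities (3.3) hold for (4.2) as well, so $p\in\Omega$. □

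**Remark 4.4.** In $X=\ell^1=c_0^*$, one may take $\varphi(x)=\|x\|_1+\frac12\|x\|_2^2$, the function used in finite dimensions in [16]. Both terms are weak\* lower semicontinuous, so the hypothesis of (4.1) gives $\|u_k\|_1\to\|u\|_1$. Together with coordinatewise convergence, this implies convergence in $\ell^1$. By the Lagrange multiplier rule, $x_{k+1}$ has the coordinates $\operatorname{sign}(\theta_n)(|\theta_n|-1)_+$, where $-\theta\in c_0$ is a nonnegative combination of the $c_i$ and $A^*d_i$, $i\le k$. In particular, every iterate is finitely supported.
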